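# Learning Uniformly Random Monotone DNF Under Any Fixed Distribution in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Choose a monotone DNF formula uniformly among all those with $n$ variables and $m$ terms, so that each variable enters each term with probability $1/2$. We prove that it can be learned from random examples under any unknown distribution that is fixed before the formula is drawn. For $m=\mathrm{poly}(n)$ and error $1/\mathrm{polylog}(n)$, the running time is $n^{O((\log\log n)^4)}$. The best earlier bound we know is the $n^{O(\log n)}$ given by tabulation. The proof splits an arbitrary distribution into *well behaved* pieces, and separates the terms on each piece by a spectral algorithm.

## 1 Introduction

Sellie [18] learns random monotone DNF under the uniform distribution by showing that the terms of a random formula do not cluster. Under an arbitrary distribution the *examples* may cluster, and randomness in the formula does not prevent this. Borrowing her name, we call a distribution well behaved if it has four properties, "spread," "overlap," "mixing" and "entropy," which together exclude such clusters. We do not need to assume these properties, because they can be manufactured.

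**Theorem** (Decomposition, informal)**.** *Apart from a small remainder, every distribution on examples with $O(\log n)$ zeros is a mixture of $n^{O((\log\log n)^4)}$ pieces. Each piece is a single example, or is well behaved once its common zeros are deleted.*

On a well behaved piece, local averages of the label determine the average *number* of satisfied terms, up to an error not much larger than the contribution of one term. We arrange these averages in a matrix and remove the directions shared by many terms. Most terms then contribute exactly one large singular value. Restricting to the examples in which a given variable is zero tells us which singular directions belong to terms that omit that variable. A sequence of such tests isolates a single term, and a hitting set computation turns it into a conjunction.

### 1.1 Motivation and Past Work

Valiant [21] asked whether DNF can be learned from random examples under an arbitrary distribution. In that model monotone formulas are as hard as general ones [12], and there is good evidence that no polynomial time algorithm exists [8, 22].

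Aizenstein and Pitt [1] proposed learning most formulas instead. Their random terms contain a constant fraction of the variables, and their learner makes queries. Jackson and Servedio [11], Sellie [18, 19], and Jackson, Lee, Servedio and Wan [10] learn random formulas with terms of logarithmic size without queries, but they need uniform examples. Angluin, Eisenstat, Kontorovich and Reyzin [3] show that such formulas are hard for statistical queries when the distribution may depend on the target. None of these results says whether most formulas are learnable, from examples alone, under a distribution that is arbitrary but fixed in advance.

We study this question for the counting measure on monotone formulas. An example with many more than $\log m$ zeros is almost surely negative, and one with many fewer is almost surely positive. The difficulty lies in the examples with about $\log m$ zeros, and tabulating them takes time $n^{O(\log m)}$.

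These examples already carry the classical hard instances. Split the variables into $k=\lfloor\log m\rfloor$ blocks whose size $N$ is a power of two, and put one uniformly random zero in each block. Color the variables with two colors. On these examples, "an even number of the zeros have the first color" is a monotone DNF with $2^{k-1}$ terms, one for each even color pattern. Linear colorings give $N^k$ uncorrelated functions, so for $m=n^{\Theta(1)}$ statistical query algorithms need time $n^{\Omega(\log n)}$ [6]. Under a random coloring, each of these terms is by itself uniformly distributed. Our algorithm therefore has to use the independence of the terms.

The same distribution presents the problem as completing a Boolean tensor of order $\log m$ and rank $m$. The efficient completion algorithms of [4, 16] treat real tensors of fixed order with uniformly sampled entries. For general sampling distributions, [9] gives sample bounds.

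We use several ideas from elsewhere. Passing to spread subfamilies comes from [2, 14], and density increments on rectangles from [13]. Separating components by simultaneous diagonalization is standard in tensor decomposition [15]. Random spectral thresholds go back to Connes [7].

**Theorem 1.** *Let $0<\epsilon<1/2$ and $L=\lceil\log(\lceil\log(nm/\epsilon)\rceil/\epsilon)\rceil$. There is an algorithm, using only random examples and running in time $(nm/\epsilon)^{O(L^4)}$, with the following guarantee. For every distribution $\mathcal D$ on $\{0,1\}^n$, and all but an $\epsilon$ fraction of the $2^{nm}$ monotone formulas $f$ with $m$ terms, it outputs with probability at least $1-\epsilon$ a hypothesis whose error under $\mathcal D$ is at most $\epsilon$.*

### 1.2 Our Model and Random Functions

A formula is a list of $m$ subsets of the variables, chosen independently and uniformly. The learner knows $n$, $m$ and $\epsilon$, and nothing about $\mathcal D$. The exceptional formulas may depend on $\mathcal D$. The hypothesis is a monotone DNF combined with two thresholds on the number of zeros.

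Our terms are wide, as in [1], and under the uniform distribution the target is almost always false. Theorem 1 thus does not contain the results of [10, 18, 19], and it makes no claim about terms of logarithmic size. Its constants are large.

We count arithmetic operations and treat singular value decomposition as a polynomial time primitive.

## 2 Notation and Definitions

Let $X$ be the set of variables. We identify an example with its set of zeros $Z\subseteq X$. Let $A_a$ be the set of variables *not* in the $a$th term, so the term is $t_a(Z)=\mathbf 1[Z\subseteq A_a]$. The sets $A_a$ are independent and uniform. Logarithms are base two. We write $\nu(F)$ for the mean of $F$ under $\nu$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Put $\ell=\lceil\log(nm/\epsilon)\rceil$ and $\Gamma=2^L\ge\ell/\epsilon$, and let
$$\delta=\Gamma^{-c_1},\qquad r=c_2L,\qquad \kappa=\Gamma^{c_3},\qquad H=c_4\ell L,\qquad B=c_5\ell L^2 .$$
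Each integer constant $c_i$ is large in terms of the earlier ones. We may assume that $\epsilon$ is small in terms of all of them.

A quantity is *small* if it is at most $\Gamma^{C}\delta^{c}$, and *negligible* if it is at most $2^{-cH}$. Here $C,c>0$ are absolute and do not depend on the $c_i$. We use these words a bounded number of times, so we may assume that every small quantity is below $\Gamma^{-2}$. A negligible quantity stays negligible when multiplied by a fixed power of $2^\ell/\delta$.

**Definition 2.** *A distribution on sets is* spread outside $Y$ *if all its sets contain $Y$, and $\Pr[S\subseteq Z]\le\kappa^{-|S|}$ whenever $S\cap Y=\emptyset$.*

For such a distribution, any set $U$ and any $b\ge1$, expanding over the subsets of $U\setminus Y$ gives
$$\mathbf E\,b^{|(Z\setminus Y)\cap U|}\le(1+(b-1)/\kappa)^{|U|}.\tag{1}$$

Let $\mu$ be a distribution on sets of size $k\le \ell$, and let $\mathcal A,\mathcal B$ be two partitions of its support. We write $\alpha$ for a part of $\mathcal A$, $\beta$ for a part of $\mathcal B$, and $\gamma$ for either. A *cell* is a nonempty family $\{Z\in\alpha\cap\beta: v\in Z\}$ with $v\in X$. A *cell law* is $\mu$ conditioned on a cell. One step of the *walk* from $\gamma$ draws $Z$ from $\mu$ conditioned on $\gamma$, and moves to the part of the other partition that contains $Z$.

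**Definition 3.** *The distribution $\mu$ is* well behaved *if it is given with an integer $s\in[L^2,k/(10^4r)]$, a number $h\in[H,2H]$, partitions $\mathcal A,\mathcal B$ with at most $2^h$ parts each, and a set $Y(\gamma)$ for each part, satisfying the following.*

- Spread property: *$\mu$ is spread outside $\emptyset$, and $\mu$ conditioned on $\gamma$ is spread outside $Y(\gamma)$.*
- Overlap property: *under every cell law, every set $S$ of size $s$ has $\Pr[S\subseteq Z]\le2^{-H}$.*
- Mixing property: *after $2r$ steps from any $\alpha$, the walk is at $\alpha'$ with probability at most $(1+\delta)\mu(\alpha')$.*
- Entropy property: *$\mu(\alpha\cap\beta)\le2^{h/100}\mu(\alpha)\mu(\beta)$. Moreover, call $S$* common *if $\mu(S\subseteq Z)>2^{-h/10}$. If $\gamma$ is drawn according to $\mu$ from either partition, then a uniform subset of $Y(\gamma)$ is common with probability at most $\delta$.*

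Conditioning $\mu$ on a part, on $\alpha\cap\beta$, or on $v\in Z$ gives a mixture of cell laws. In particular $|Y(\gamma)|<s$. We put
$$p=2^{-k},\qquad\sigma=8^s .$$
Then $\sigma$ exceeds every fixed power of $\Gamma/\delta$, while $\sigma^{r}\le2^{3k/10^4}$.

**Definition 4.** *A* piece *is the law of $C\cup Z$, where the* kernel *$C$ is fixed, and $Z\subseteq X\setminus C$ is either always empty or drawn from a well behaved distribution.*

We next attach operators to a well behaved $\mu$. Draw $Z$ from $\mu$, let $\alpha,\beta$ be its parts, and draw $v$ uniformly from $Z$. Let $\pi$ be the law of $v$, and $\mu_v$ the law of $Z$ given $v$. Call $v$ *light* if $\pi(v)<\delta/(n\sigma)$.

Let $\mathcal H_{\mathcal A}$, $\mathcal H_{\mathcal B}$ and $\mathcal H_+$ be the spaces of functions of $\alpha$, of $\beta$ and of $(\beta,v)$, with inner products given by expectation. Let $\mathcal H_v$ be the space of functions of $\beta$ under $\mu_v$. Put $\rho(Z)=2^{k-|Y(\alpha)|/2-|Y(\beta)|/2}$.

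**Definition 5.** *For a function $F$ on examples and $\xi\in\mathcal H_{\mathcal A}$, let*
$$T[F]\xi=\mathbf E[F\rho\,\xi(\alpha)\mid\beta]\in\mathcal H_{\mathcal B},\qquad T_+[F]\xi=\mathbf E[F\rho\,\xi(\alpha)\mid\beta,v]\in\mathcal H_+ ,$$
*and let $T_v[F]\xi\in\mathcal H_v$ be the restriction of $T_+[F]\xi$ to one value of $v$. For a random term $t$, let $P$, $P'$ and $P_v$ project onto the eigenspaces with eigenvalue at most $\eta=2^{-h/20}$ of*
$$\mathbf E\,T_+[t]^*T_+[t],\qquad\mathbf E\,T[t]T[t]^*,\qquad\mathbf E\,T_v[t]T_v[t]^*$$
*respectively. For light $v$ set $P_v=0$ instead. Let $P_+=\bigoplus_vP_v$.*

These projections do not depend on the labels. They can be computed from $\mathbf E\,t(Z)t(Z')=2^{-|Z\cup Z'|}$. Finally, $\Pi_\theta(S)$ is the projection onto the span of the right singular vectors of $S$ with singular value greater than $\theta$.

Section 3 gives the algorithm, and Section 4 analyzes it on one piece. Appendix 1 contains two facts from linear algebra, the decomposition, and a trace bound. Appendix 2 treats sampling and completes the proof of Theorem 1.

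## 3 The Algorithm for Finding the Terms Using $I$

The first stage ignores the labels. It rests on the following theorem, proved in Appendix 1B.

**Theorem 6.** *Every distribution $\mathcal D$ on sets of a common size at most $\ell$ can be written as $\sum_i\omega_i\mu_i+\mathcal D'$. Here $\omega_i\ge 0$, the $\mu_i$ are $2^{O(\ell L^4)}$ pieces, and $\mathcal D'$ is a nonnegative measure of mass at most $\epsilon$. Given $\mathcal D$ explicitly, this takes time polynomial in the size of its support and in $2^{\ell L^4}$.*

On a piece with kernel $C$, only the terms with $C\subseteq A_a$ can be satisfied. The second stage guesses their number $M$. With $\bar g=(1-p)^M$, it estimates the number of satisfied terms by
$$I(Z)=Mp+(1-p)\Big(1-\frac{1-f(C\cup Z)}{\bar g}\Big).$$

> **Function Find Terms** (one piece, with kernel $C$)
>
> If the piece is the single example $C$, return the term $X\setminus C$ when $f(C)=1$, and nothing when $f(C)=0$. Otherwise, for each $M=1,\dots,m$:
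>
> 1. Form $R=P'T[I]P$ and $R_v=P_vT_v[I]P$.
> 2. Draw $\theta$ uniformly from $[1-\frac1{12r},1-\frac1{24r}]$ and $\theta'$ uniformly from $[\frac1\sigma,\frac2\sigma]$. Put $Q=\Pi_\theta(R)$ and $Q_v=\Pi_{\theta'}(R_vQ)$.
> 3. Draw $v_1,\dots,v_{\sigma^2}$ independently from $\pi$. Define $K_\emptyset=Q$, and for a bit string $e$ of length $i-1$ define $K_{e1}=Q_{v_i}K_e$ and $K_{e0}=(1-Q_{v_i})K_e$. Level by level, list the strings of length $\sigma^2$ with $\|K_e\|_F^2\ge1/2$.
> 4. For each listed $e$, let $W_e=\{v:\|Q_vK_e\|_F\ge1/2\}$. Consider the sets $U\subseteq X\setminus C$ that meet every negative sample point with at most $\ell$ zeros. If there are any, find one that minimizes $\pi(U\cap W_e)$ to within a factor $\ell$, and output the term with variable set $U$.

Figure 1: Function **Find Terms**

> **Algorithm Learn Wide Monotone DNF**
>
> 1. Draw a sample of size $2^{O(\ell L^4)}$.
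> 2. For each $k_0$ with $\epsilon\le m2^{-k_0}\le\ln(1/\epsilon)$, apply Theorem 6 to the empirical distribution of the sample points with $k_0$ zeros.
> 3. Run **Find Terms** on every piece.
> 4. On input $Z$, predict 1 if $m2^{-|Z|}>\ln(1/\epsilon)$, and 0 if $m2^{-|Z|}<\epsilon$. Otherwise predict the disjunction of the terms found.

Figure 2: Algorithm **Learn Wide Monotone DNF**

In Figure 1 we have $\|K_{e0}\|_F^2+\|K_{e1}\|_F^2=\|K_e\|_F^2$ and $\|Q\|_F^2\le2^h$. So each level has at most $2^{h+1}$ qualifying strings, and every prefix of a qualifying string qualifies. Step 4 is weighted hitting set for sets of size at most $\ell$, which has a polynomial time $\ell$-approximation [5]. No output term is satisfied by a negative sample point with at most $\ell$ zeros.

## 4 Approximating the Terms by Projections

Until Theorem 13, we fix a well behaved $\mu$ and delete the kernel. The formula has $M\le m$ independent uniform terms, and we assume
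$$\Gamma^{-2}\le Mp\le\Gamma^2,\qquad\bar g\ge\Gamma^{-4}.\tag{2}$$

### 4.1 Observations about $I$

One term contributes about $p$ to an average. We show that on every cell, $I$ counts the satisfied terms to within $\sigma p$.

**Lemma 7.** *Except with small probability, for every cell law $\nu$ and every $a$,*

1. $\nu(t_a)\le\sigma p$,
2. $|\nu(I-\sum_bt_b)|\le\sigma p$,
3. $|\nu(I-I^{(a)}-t_a)|\le\sigma p^{3/2}$.

*Here $I^{(a)}$ is a function that does not depend on $A_a$ and satisfies $|I^{(a)}|\le\Gamma^5$.*

**Proof:** Let $\xi_a=(p-t_a)/(1-p)$. It has mean zero at every $Z$, and $|\xi_a|\le2(t_a+p)$. We have $(1-f)/\bar g=\prod_a(1+\xi_a)$, and every partial product lies in $[0,1/\bar g]$. Put $I^{(a)}=Mp+1-p-\prod_{b\ne a}(1+\xi_b)$. Telescoping gives
$$I-\sum_bt_b=-(1-p)\sum_a\sum_{b<a}\xi_a\xi_b\prod_{c<b}(1+\xi_c),\qquad I-I^{(a)}-t_a=\sum_{b\ne a}t_a\xi_b\prod_{c<b,\,c\ne a}(1+\xi_c).$$

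Let $q=4\lceil h\rceil$, and let $\|\cdot\|_q$ be the $q$th moment norm over the formula. If $|U|\le qk$, the overlap property gives
$$\nu(4^{|Z\cap U|})\le4^s+4^k(qk)^s2^{-H}\le2\cdot4^s,$$
because $(qk)^s\le\Gamma^{3s}\le2^k$. Exposing independent $Z_1,\dots,Z_q\sim\nu$ one at a time, we get for $a\ne b$
$$\|\nu(t_at_b)\|_q^q=\mathbf E\,4^{-|Z_1\cup\dots\cup Z_q|}\le(2\cdot4^sp^2)^q.$$
Likewise $\|\nu(t_a)\|_q\le2\cdot4^sp$. Hence $\|\nu((t_a+p)(t_b+p))\|_q\le7\cdot4^sp^2$.

Martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ for $q\ge2$ [17]. Apply this to the sums over $b$, with $A_a$ exposed first, and then to the sum over $a$. The quantities in (2) and (3) of the lemma have norm at most $28qM4^sp^2/\bar g$ and $14\sqrt{qM}\,4^sp^2/\bar g$ respectively.

Since $2^s\ge\Gamma^L$, each of the three norms is at most half of the claimed bound. So each claim fails with probability at most $2^{-q}$. There are at most $(2M+1)n2^{2h}$ claims. □

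**Observation 8.**

1. *If $|\nu(F)|\le xp$ for every cell law, then $\|T[F]\|\le\|T_+[F]\|\le x$ and $\operatorname{tr}(T[F]^*T[F])^r\le2x^{2r}$.*
2. *If $|F|\le\Gamma^5$ and $v$ is not light, then $T[F]$, $T_+[F]$ and $T_v[F]$ have squared Frobenius norm at most $\Lambda=2^{h/80}$, and operator norm at most a fixed power of $2^\ell/\delta$.*

**Proof:** The weight $\rho\le1/p$ is constant on each $\alpha\cap\beta$. So in part 1, the entries of $T_+[F]$ and $T[F]$ are bounded in absolute value by $x$ times those of the corresponding conditional expectation operators, which have norm one. Also, $T[F]$ is $T_+[F]$ followed by averaging over $v$. The trace is at most $x^{2r}$ times the sum over $\alpha$ of the $2r$-step return probabilities. By the mixing property that sum is at most $1+\delta$.

For part 2, the entropy property gives
$$\|T_+[F]\|_F^2\le\Gamma^{10}4^k\sum_{\alpha,\beta,v}\Pr[\alpha\mid\beta,v]\frac{\Pr[\alpha,\beta,v]}{\mu(\alpha)}\le\Gamma^{10}4^kn2^{h/100},$$
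and $\|T_+[F]\|\le\Gamma^52^k$. Passing to $T_v$ multiplies squared norms by at most $1/\pi(v)\le n\sigma/\delta$. □

### 4.2 Properties of Independent Terms

Define
$$D_a=P'T[t_a]P,\qquad D_{a,v}=P_vT_v[t_a]P,\qquad D_{a,+}=P_+T_+[t_a]P,\qquad R_+=P_+T_+[I]P.$$
Note that $D_{a,v}=0$ when $v\notin A_a$. The projections make distinct terms act on almost orthogonal subspaces.

**Lemma 9.** *Except with negligible probability, for all $a\ne b$ and all $v$, the following have negligible norm:*
$$D_aD_b^*,\qquad D_a^*D_b,\qquad D_{a,+}D_{b,+}^*,\qquad D_{a,v}^*D_{b,v},\qquad T_+[I^{(a)}]D_a^*.$$

**Proof:** Each has the form $SG^*$ with $S$ and $G$ independent. Observation 8 gives $\|S\|_F^2\le\Lambda$. Definition 5 gives $\|\mathbf E\,G^*G\|\le\eta$, where we use $T[t]^*T[t]\preceq T_+[t]^*T_+[t]$. Hence $\mathbf E\|SG^*\|_F^2\le\eta\Lambda=2^{-3h/80}$. Apply Markov's inequality and a union bound. □

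### 4.3 Observations about a Single Term

**Lemma 10.** *Let $\Theta_a=\operatorname{tr}(T[t_a]^*T[t_a])^{3r}$. Then $\mathbf E\,\Theta_a\le1+2\delta$.*

We prove this in Appendix 1C. It implies that a typical term has one large singular value. We also show that the corresponding singular vector detects nearly all the zeros of the examples that satisfy the term. Let $\pi_a$ be the law of $v$ conditioned on $Z\subseteq A_a$.

**Lemma 11.** *There is an event "$a$ is good," which depends only on $A_a$ and fails with small probability, on which the following hold.*

1. *The largest singular value of $D_a$ is within a small quantity of 1. All the others are at most $1-\frac1{12r}$.*
2. *$\mu(t_a)\le2p$, $\pi_a\le2\sigma\pi$, and $\max_v\pi_a(v)$ is small.*
3. *Let $w_a$ be the top right singular vector of $D_a$, and let $V_a=\{v:\|D_{a,v}w_a\|\ge3/\sigma\}$. Then $\pi_a(X\setminus V_a)$ is small.*

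**Proof:** Each probabilistic assertion below concerns only $A_a$ and fails with small probability. We call $a$ good when they all hold, together with part 1 of Lemma 7 for this $a$.

The random signs $\chi(S)=(-1)^{|S\setminus A_a|}$ are orthonormal. Define
$$\psi(\alpha)=2^{|Y(\alpha)|/2}\,\mathbf 1[Y(\alpha)\subseteq A_a]=2^{-|Y(\alpha)|/2}\sum_{S\subseteq Y(\alpha)}\chi(S),$$
and define $\psi'(\beta)$ in the same way. The three quantities $\|\psi\|^2$, $\|\psi'\|^2$ and $\langle T[t_a]\psi,\psi'\rangle=\mu(t_a)/p$ have mean one. By (1), their second moments are at most $\mathbf E\,2^{|Z\cap Z'|}\le(1+1/\kappa)^k$, where $Z,Z'\sim\mu$ are independent. So all three are within a small quantity of 1.

It follows that $\|T[t_a]\|$, and hence $\Theta_a$, is at least one minus a small quantity. As $\Theta_a\ge0$ always, Lemma 10 shows that $\mathbf E(\Theta_a-1)_+$ is small. So $\Theta_a$ and $\|T[t_a]\|$ are within a small quantity of 1, and the second singular value of $T[t_a]$ is at most $2^{-1/(6r)}\le1-\frac1{12r}$. Projections do not increase singular values, so these upper bounds pass to $D_a$.

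Next we show that the projections barely move $\psi$ and $\psi'$. Obtain $\hat\psi,\hat\psi'$ by dropping the common sets $S$ from the sums. The entropy property gives $\mathbf E\|\psi-\hat\psi\|^2\le\delta$. For a fixed unit vector $\xi$, Cauchy–Schwarz gives
$$\mathbf E\langle\xi,\hat\psi\rangle^2=\sum_{S\text{ not common}}\mu\big(\xi\,2^{-|Y|/2}\mathbf 1[S\subseteq Y]\big)^2\le2^{-h/10}\sum_S\mu\big(\xi^22^{-|Y|}\mathbf 1[S\subseteq Y]\big)=2^{-h/10}.$$
The rank of $1-P$ is at most $\Lambda/\eta=2^{h/16}$, so $\|(1-P)\hat\psi\|$ is negligible. The same argument applies to $(1-P')\hat\psi'$. It also applies to $(1-P_v)\hat\psi'$ in $\mathcal H_v$ for every $v$ that is not light, because then $\mu_v\le(n\sigma/\delta)\mu$.

Thus $\langle D_a\psi,\psi'\rangle$ is within a small quantity of 1, which proves part 1. The gap between the first two singular values is at least $1/\Gamma$. So $\|w_a-\psi\|$ is small for the appropriate sign of $w_a$.

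For part 2, put $y_v=\mu_v(t_a)/p\le\sigma$. Then $\pi_a(v)=\pi(v)\mu_v(t_a)/\mu(t_a)\le2\pi(v)y_v$. Moreover,
$$\mathbf E\sum_v\big(\mu(t_a\mathbf 1[v\in Z])/p\big)^2=\mathbf E\,|Z\cap Z'|2^{|Z\cap Z'|}\le\mathbf E\,4^{|Z\cap Z'|}-1,$$
which is small by (1). So every $\pi_a(v)$ is small.

For part 3, note that $y_v=\langle T_v[t_a]\psi,\psi'\rangle$, and put $x_v=\langle T_v[t_a]w_a,\hat\psi'\rangle$. The entries of these operators are nonnegative, so
$$\mathbf E_\pi|x_v-y_v|\le\big\langle T[t_a]\,|w_a-\psi|,\,|\hat\psi'|\big\rangle+\big\langle T[t_a]\psi,\,|\hat\psi'-\psi'|\big\rangle,$$
which is small. Since $\pi_a(v)\le2\pi(v)y_v$, the variables that are light, or have $y_v<\delta$, or have $x_v<y_v/2$, carry small $\pi_a$-mass. Every other $v$ has $\langle D_{a,v}w_a,\hat\psi'\rangle\ge\delta/3$. Pointwise $|\hat\psi'|\le2^{s/2}$, so $\|D_{a,v}w_a\|\ge\delta2^{-s/2}/3\ge3/\sigma$. □

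### 4.4 Bounding the Error in $Q$ and $Q_v$

**Lemma 12.** *Except with small probability over the formula and $\theta,\theta'$, there are mutually orthogonal projections $Q^a$, and projections $Q^a_v\preceq Q^a$, with the following properties.*

1. *$Q_v^a=0$ whenever $v\notin A_a$.*
2. *If $a$ is good, then $Q^a$ has rank one, and $Q_v^a=Q^a$ for all $v\in V_a$.*
3. *With $\tilde Q=\sum_aQ^a$ and $\tilde Q_v=\sum_aQ^a_v$, both $\|Q-\tilde Q\|_F^2$ and $\mathbf E_\pi\|Q_v-\tilde Q_v\|_F^2$ are at most $M\sigma^{-40}$.*

**Proof:** Assume the conclusions of Lemmas 7 and 9. By Markov's inequality, assume also that $\sum_a\Theta_a\le2M/\delta$.

Observation 14 replaces the $D_a$ by negligibly different $\tilde D_a$ whose row spaces are mutually orthogonal, as are their column spaces. Put $\tilde R=\sum_a\tilde D_a$ and $Q^a=\Pi_\theta(\tilde D_a)$, so that $\tilde Q=\Pi_\theta(\tilde R)$. At most $4\Theta_a$ singular values of $\tilde D_a$ exceed $1-\frac1{6r}$.

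Up to a negligible operator, $R-\tilde R$ equals $P'T[I-\sum t_a]P$. By Lemma 7 and Observation 8, it has norm at most $2\sigma$, and at most $2\sigma^{202r}\le2^{k/10}$ of its singular values exceed $2\sigma^{-100}$. Hence $R$ and $\tilde R$ each have at most $d=\sigma M$ singular values above $1-\frac1{12r}$. The squares of the $d$ largest singular values of $R-\tilde R$ sum to at most
$$4d\sigma^{-200}+4\sigma^22^{k/10}\le8d\sigma^{-200},$$
since $M\ge2^k/\Gamma^2$. Observation 15 gives $\mathbf E_\theta\|Q-\tilde Q\|_F^2\le M\sigma^{-98}$. So with probability at least $1-1/\sigma$,
$$\|Q-\tilde Q\|_F^2\le M\sigma^{-97}.$$

We turn to the $Q_v$. Observation 14, applied to the $D_{a,+}$, gives $\|\sum_aD_{a,+}\|\le2\sigma$. Then $\|R_+\|\le3\sigma$ by part 2 of Lemma 7. Next,
$$(R_+-D_{a,+})Q^a=P_+T_+[I^{(a)}]PQ^a+P_+T_+[I-I^{(a)}-t_a]PQ^a .$$
We can write $Q^a=\tilde D_a^*G$ with $\|G\|\le2$, so the first summand is negligible by Lemma 9. The second has norm at most $\sigma\sqrt p$ by part 3 of Lemma 7. The ranks of the $Q^a$ sum to at most $d$. Therefore
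$$\Big\|R_+Q-\sum_aD_{a,+}Q^a\Big\|_F^2\le18\sigma^2\|Q-\tilde Q\|_F^2+8d\sigma^2p\le M\sigma^{-94}.$$

For each $v$, use Observation 14 to make the column spaces of the operators $D_{a,v}Q^a$ orthogonal. Their row spaces are orthogonal already. Call the results $G_{a,v}$, and put $G_v=\sum_aG_{a,v}$ and $Q_v^a=\Pi_{\theta'}(G_{a,v})$. Then $\tilde Q_v=\Pi_{\theta'}(G_v)$, and
$$\mathbf E_\pi\|R_vQ-G_v\|_F^2\le2M\sigma^{-94}.$$
Both $R_vQ$ and $G_v$ have rank at most $d$. Observation 15 now gives $\mathbf E_{\theta'}\mathbf E_\pi\|Q_v-\tilde Q_v\|_F^2\le M\sigma^{-45}$, and part 3 follows by Markov's inequality.

Part 1 holds because $D_{a,v}=0$ for $v\notin A_a$. If $a$ is good, the range of $Q^a$ is spanned by a unit vector negligibly far from $w_a$. Hence $\|G_{a,v}\|>2/\sigma$ for $v\in V_a$, which proves part 2. □

We can now show that the algorithm covers the positive examples of a piece.

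**Theorem 13.** *Consider a piece chosen independently of $f$ and supported on sample points of size $k_0$, where $\epsilon\le m2^{-k_0}\le\ln(1/\epsilon)$. The expected mass, under the piece, of the positive examples that satisfy no term returned by* **Find Terms** *is at most $\epsilon$.*

**Proof:** This is clear for a single example. Otherwise, condition on which terms have $C\subseteq A_a$. For these terms the sets $A_a\setminus C$ remain independent and uniform. Their number $M$ is binomial with mean $m2^{-k_0}2^k\ge\epsilon2^k$. So, except with small probability, $M$ is within a factor two of its mean. Then (2) holds, since $\bar g\ge e^{-2Mp}\ge\epsilon^4$. Consider the iteration with this $M$, and let $a$ be a uniformly random one of the $M$ terms.

*Isolating a term.* Call $a$ isolated if it is good and, for every $b\ne a$, some $v_i$ lies in $V_a\setminus A_b$. Suppose $a$ is good and fewer than $3k$ distinct members of $V_a$ have been drawn. By Lemma 11, the next draw is a new member with probability at least $1/(4\sigma)$. So the $\sigma^2$ draws include $3k$ distinct members, except with probability $12k/\sigma$. These members are independent of the other terms, so the probability that some other $A_b$ contains them all is at most $M8^{-k}$. Thus $a$ is isolated except with small probability.

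Assume the conclusion of Lemma 12, and define $\tilde K_e$ from $\tilde Q,\tilde Q_v$ as in Figure 1. For isolated $a$, let $e(a)$ be the string with a 1 in position $i$ exactly when $Q^a_{v_i}=Q^a$. Every factor of $\tilde K_{e(a)}$ preserves the range of each $Q^b$, and acts as the identity on the range of $Q^a$. For each $b\ne a$, some factor vanishes on the range of $Q^b$. Hence $\tilde K_{e(a)}=Q^a$. In particular, distinct isolated terms have distinct strings.

*Comparing with the algorithm.* Replace the projections one at a time, keeping the ideal ones on the right and the computed ones on the left. Summing over the later bits preserves the squared Frobenius norm. The earlier factors satisfy $\sum_e\tilde K_e\tilde K_e^*\preceq1$ at every level. Hence
$$\Big(\sum_e\|K_e-\tilde K_e\|_F^2\Big)^{1/2}\le\|Q-\tilde Q\|_F+\sqrt2\sum_{i}\|Q_{v_i}-\tilde Q_{v_i}\|_F .$$
The expected square of the right side is at most $M\sigma^{-35}$. We also have $\sum_a\mathbf E_\pi\|(Q_v-\tilde Q_v)Q^a\|_F^2\le M\sigma^{-40}$. So, except with small probability, $a$ is isolated and
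$$\|K_{e(a)}-Q^a\|_F^2\le\sigma^{-34},\qquad\mathbf E_\pi\|(Q_v-\tilde Q_v)Q^a\|_F^2\le\sigma^{-34}.$$
In that case $e=e(a)$ is listed, and $\mathbf E_\pi\|Q_vK_e-Q_v^a\|_F^2\le4\sigma^{-34}$. Parts 1 and 2 of Lemma 12 give
$$\pi(W_e\setminus A_a)+\pi(V_a\setminus W_e)\le\sigma^{-30}.$$

*Rounding.* The variable set of the $a$th term avoids $C$ and meets every negative example, so it is feasible in step 4. The output $U$ therefore has $\pi(U\cap V_a)\le(\ell+1)\sigma^{-30}$. By Lemma 11, $\pi_a(U)$ is small. So is
$$\Pr_\mu[Z\cap U\ne\emptyset\mid Z\subseteq A_a]\le k\,\pi_a(U).$$

Thus, outside an event of small probability, the uncovered mass of $t_a$ is a small multiple of $p$. By Cauchy–Schwarz that event also contributes a small multiple of $p$, since $\mathbf E\,\mu(t_a)^2\le2p^2$. Summing over the terms gives a small multiple of $Mp\le\Gamma^2$. This is small, and so at most $\epsilon$. □

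## 5 Future Work

We do not know whether the exponent $O((\log\log n)^4)$ can be made constant, or whether the dependence on $1/\epsilon$ can be made polynomial. Boosting does not apply directly, because the distributions it creates depend on the target.

It would also be interesting to reach almost polynomial time for terms of logarithmic size. Our argument compares examples that share a short list of zeros. For narrow terms such a list says very little about which terms are satisfied, so another idea seems necessary.

# APPENDIX 1

## A Useful Observations

**Observation 14.** *Let $S_1,\dots,S_M$ have norm at most $x$, and suppose $\|S_a^*S_b\|\le\zeta$ for $a\ne b$, where $M\sqrt\zeta\le1/2$. Their column spaces can be made mutually orthogonal by deleting the singular values below $\zeta^{1/4}$ and moving each remaining left singular vector by at most $M\sqrt\zeta$. This changes $S_a$ by at most $\zeta^{1/4}+xM\sqrt\zeta$. If also $\|S_aS_b^*\|\le\zeta$, a second application, to the adjoints, makes the row spaces orthogonal as well.*

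**Proof:** Let the columns of $G_a$ be the retained left singular vectors of $S_a$. Then $\|G_a^*G_b\|\le\sqrt\zeta$ for $a\ne b$, so $G=[G_1\cdots G_M]$ satisfies $\|G^*G-1\|\le M\sqrt\zeta$. Replace $G$ by the isometry $G(G^*G)^{-1/2}$, which is within $M\sqrt\zeta$ of it. This multiplies each $S_a$ on the left by a contraction, so it does not increase $\|S_aS_b^*\|$. □

**Observation 15.** *Let $\theta$ be uniform on an interval $J\subset(0,\infty)$, and let $S,S'$ each have at most $d$ singular values above $\inf J$. Let $\Delta^2$ be the sum of the squares of the $d$ largest singular values of $S-S'$. Then*
$$\mathbf E\|\Pi_\theta(S)-\Pi_\theta(S')\|_F^2\le12\sqrt d\,\Delta/|J|.$$

**Proof:** Let $\hat S=\begin{pmatrix}0&S^*\\S&0\end{pmatrix}$, with orthonormal eigenvectors $x_i$ and eigenvalues $\lambda_i$. Define $\hat S',x_j',\lambda_j'$ likewise. The upper left block of $\mathbf 1[\hat S>\theta]$ is $\Pi_\theta(S)/2$. So the expectation is at most
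$$4\,\mathbf E\sum_{i,j}\big(\mathbf 1[\lambda_i>\theta]-\mathbf 1[\lambda_j'>\theta]\big)^2\langle x_i,x_j'\rangle^2\le\frac4{|J|}\sum|\lambda_i-\lambda_j'|\langle x_i,x_j'\rangle^2,$$
where the last sum runs over the pairs with $\max(\lambda_i,\lambda_j')>\inf J$.

For fixed $i$, Cauchy–Schwarz bounds the sum over $j$ by $\|(\hat S-\hat S')x_i\|$. The at most $d$ indices with $\lambda_i>\inf J$ therefore contribute at most $\sqrt{2d}\,\Delta$. The same holds for the indices with $\lambda'_j>\inf J$. □

## B Proving Every Distribution Splits into Well Behaved Pieces

**Lemma 16.** *Given a distribution $\mathcal D$ on sets of a common size at most $\ell$, one can find a piece that is pointwise at most $\Omega\mathcal D$, where $\Omega=2^{O(\ell L^4)}$. The time is polynomial in $\Omega$ and the size of the support.*

Theorem 6 follows. While the remaining measure has mass above $\epsilon$, apply the lemma to its normalization and subtract $\epsilon/\Omega$ times the piece. This happens at most $\Omega/\epsilon$ times.

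**Proof:** To *fix* a set $S$ means to condition on $S\subseteq Z$ and move $S$ into the kernel. Every search for a set below ranges over subsets of members of the support.

**Stage 1: removing popular sets.** Let $k_1$ be the current set size, and let $s=\lceil k_1/(10^5r)\rceil$. While $k_1>0$ and some set of size $s$ is contained in $Z$ with probability above $2^{-B}$, fix that set and update $k_1$ and $s$. There are $O(rL)=O(L^2)$ rounds, which together multiply probabilities by at most $2^{O(\ell L^4)}$. If $k_1=0$, we have a piece.

Otherwise call the result $\mathcal D_1$. Some set of size $s$ has probability at least $n^{-s}$, so $s\ge B/\ell\ge L^2$. It follows that $s\le2k_1/(10^5r)$.

The remaining stages multiply probabilities by at most $2^{O(HL)}$, with an absolute constant. By the choice of $c_5$, this is at most $2^{B/2}$. So from now on
$$\text{every set of size } s \text{ has probability at most } 2^{-B/2},\tag{3}$$
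where elements fixed after Stage 1 still count as members of $Z$. In particular fewer than $s$ further elements are ever fixed. The final size is then $k\ge k_1/2$, and $s\le k/(10^4r)$.

**Stage 2: finding two nearly independent labels.** Put $u=10^{-4}$. Let $\Sigma$ be the set of elements that currently occur outside the kernel. Put $N=|\Sigma|$, $j=\lceil H/\log N\rceil$ and $h=j\log N\in[H,2H]$. The current size is at least $2j$, and $N\ge\ell^{2/u}$. Otherwise the support would have at most $2^{4H}$ members, contradicting (3).

Call a set of size $2j$ *rare* if it is contained in $Z$ with probability at most $N^{-2j(1-u)}$. If the members that contain a rare set have mass at least $1/2$, condition on them. For each of them, choose one rare subset and split it into two tuples $\alpha,\beta\in\Sigma^j$, its labels. We identify a label with the family of members that carry it. This ends the stage with a distribution $\mathcal D_2$ satisfying
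$$\mathcal D_2(\alpha\cap\beta)\le2^{1-2h(1-u)}.\tag{4}$$

Otherwise keep only the members with no rare subset. While some $S$ with $|S|<2j$ lies in remaining members of total mass strictly between $0$ and $N^{-2j}/4$, delete those members. This removes mass at most $1/4$, so some members remain.

We claim that for some remaining $S$ with $|S|<2j$, the remaining members containing $S$ use at most $\ell N^{1-u}$ other elements. If not, choosing elements one at a time gives more than $(\ell N^{1-u})^{2j}$ ordered tuples of $2j$ distinct elements, none of them rare. Their probabilities sum to more than $\ell^{2j}$. But no $Z$ contains that many tuples.

Condition on the remaining members, fix this $S$, and restart the stage. This multiplies probabilities by at most $4N^{2j}\le2^{5H}$, and replaces $N$ by at most $N^{1-u/2}$. So there are $O(L)$ rounds.

**Stage 3: regularizing.** We maintain a subfamily $\mathcal E$ of the support of $\mathcal D_2$, with partitions $\mathcal A,\mathcal B$ into its nonempty label classes. We also maintain a set $C'$ common to all members, and a set $Y(\gamma)$ common to the members of each part. At first $\mathcal E$ is the whole support and these sets are empty.

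Give $Z\in\mathcal E$ the weight $\mathcal D_2(Z)\kappa^{|C'|+|Y(\alpha)|+|Y(\beta)|}$. Let $W$ be the total weight and $\mu$ the normalized weights. Put
$$x=|\mathcal A||\mathcal B|2^{-2h}\le1,\qquad\Phi=W/x^{19/20}.$$
Apply the following moves for as long as one is available.

1. If $S$ violates the spreadness of $\mu$ outside $C'$, delete the members that do not contain $S$, and add $S$ to $C'$. If $S$ violates the spreadness of a part $\gamma$ outside $Y(\gamma)$, do the same within that part, adding $S$ to $Y(\gamma)$.
2. If a *test rectangle* $\mathcal S\times\mathcal T\subseteq\mathcal A\times\mathcal B$ has $\mu$-mass greater than $\big(\frac{|\mathcal S||\mathcal T|}{|\mathcal A||\mathcal B|}\big)^{19/20}$, delete everything outside it.
3. If a cell has $\mathcal D_2$-mass below $2^{-3h}$, delete it.

There are polynomially many test rectangles, of three kinds:

- those obtained by omitting one part;
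- for each starting $\alpha$ and each $i<r$, the products of a superlevel set of $\phi_i$ and one of $\phi_{i+1}$, where $\phi_i$ is the density with respect to $\mu$ of the walk after $i$ steps;
- those for which $\mathcal S\cup\mathcal T$ is a sublevel or superlevel set of a chosen second eigenvector of the walk.

Each move deletes a member or enlarges one of the common sets, so the process ends in polynomial time.

Initially $\Phi\ge1$, and moves 1 and 2 increase it. By (4) and the choice of $c_4$, we always have $W\le\kappa^{3\ell}2^{1+2uh}x\le2^{3uh}x/2$. So as long as $\Phi\ge1/2$,
$$x\ge2^{-60uh},\qquad W\ge x/2,\qquad\mu\le2^{61uh}\mathcal D_2.\tag{5}$$
Move 3 multiplies $\Phi$ by at least one minus the $\mu$-mass of the cell. Each of the at most $n2^{2h}$ cells is deleted at most once, so by (5) these masses total at most $n2^{61uh-h}\le1/2$. By induction, $\Phi\ge1/2$ and (5) hold throughout.

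When no move is available, fix $C'$ and remove it from each $Y(\gamma)$. We check the four properties.

*Spread.* This holds because move 1 is unavailable.

*Overlap.* On a cell, $\mu$ is proportional to $\mathcal D_2$. By move 3 and (3), a set of size $s$ has conditional probability at most $2^{3h-B/2}\le2^{-H}$.

*Entropy.* The tests of the first kind give
$$\mu(\alpha)\ge1-(1-1/|\mathcal A|)^{19/20}\ge0.95/|\mathcal A|\ge0.95\cdot2^{-h},\tag{6}$$
and likewise for $\beta$. By (4) and (5), $\mu(\alpha\cap\beta)\le2^{1+63uh-2h}$. Hence $\mu(\alpha\cap\beta)\le2^{h/100}\mu(\alpha)\mu(\beta)$, and $\mu(\gamma)\le2^{h/100-h}$.

There are at most $2^{\ell+h/10}$ common sets. For each common $S$, at most $(2\ell)^jN^{3j/4}$ labels have $j/4$ or more entries in $S\cup C'$. Since $j\le\ell$, all such labels together have mass at most
$$2^{\ell+h/10}(2\ell)^\ell\,2^{h/100-h/4}\le\delta/2.$$
By spreadness, the $j$ distinct entries of any label $\gamma$ lie in $Y(\gamma)\cup C'$. So for a uniform $S\subseteq Y(\gamma)$, Hoeffding's inequality shows that $S\cup C'$ contains fewer than $j/4$ of them with probability at most $e^{-j/8}$. This is at most $\delta/2$, because $j\ge H/\ell=c_4L$.

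*Mixing.* By (6) and move 2, every test rectangle satisfies
$$\mu(\mathcal S\times\mathcal T)\le1.11\,(\mu(\mathcal S)\mu(\mathcal T))^{19/20}.\tag{7}$$
For a density $\phi$ with $z=\|\phi\|^2$, let $J(\phi)=\int_0^\infty\mu(\phi>y)^{19/20}dy$. Use Hölder's inequality on $[0,z]$, and $\mu(\phi>y)\le z/y^2$ beyond $z$. This gives $J(\phi)\le2.12\,z^{1/20}$.

Put $z_i=\|\phi_i\|^2$. Then $z_{i+1}=\mu(\phi_i\phi_{i+1})$, where each density is evaluated at the part containing $Z$. Integrating (7) over the tests of the second kind gives
$$z_{i+1}\le1.11\,J(\phi_i)J(\phi_{i+1})\le5(z_iz_{i+1})^{1/20},$$
so $z_{i+1}\le6z_i^{1/19}$. As $z_0\le2^{h+1}$, we have $z_i\le10$ after $O(\log h)=O(L)$ steps.

We use Cheeger's inequality in the following form [20]. If a reversible chain has second eigenvalue $\lambda$, then some sublevel or superlevel set of a second eigenvector has stationary mass at most $1/2$ and conductance at most $\sqrt{2(1-\lambda)}$. By (7), such a set of mass $y=(\mu(\mathcal S)+\mu(\mathcal T))/2\le1/2$ has conductance at least $1-1.11y^{0.9}\ge0.4$. So $\lambda\le0.92$.

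For our bipartite walk, $\lambda$ is the second singular value of one step. Each step therefore multiplies $\|\phi_i-1\|$ by at most $0.92$, and $\|\phi_r-1\|^2\le\delta$ by the choice of $c_2$. By reversibility, the density at $\alpha'$ after $2r$ steps from $\alpha$ is the inner product of the $r$-step densities from $\alpha$ and from $\alpha'$. This is at most $1+\delta$. □

## C Bounding $\Theta_a$

**Proof of Lemma 10:** Expand the trace over closed walks $\gamma_0,Z_1,\gamma_1,\dots,Z_{6r},\gamma_{6r}=\gamma_0$, with $\gamma_0\in\mathcal A$ and $Z_i\in\gamma_{i-1}\cap\gamma_i$. Give such a walk the weight $\prod_i\mu(Z_i)/\mu(\gamma_{i-1})$. Its contribution is this weight times $\prod_it_a(Z_i)\rho(Z_i)$.

Put $F_i=Z_i\setminus Y(\gamma_{i-1})$. Then $\prod_i\rho(Z_i)=2^{\sum|F_i|}$, and $\mathbf E\prod_it_a(Z_i)\le2^{-|\bigcup F_i|}$. So $\mathbf E\,\Theta_a$ is at most the weighted sum of $2^{E}$, where $E=\sum|F_i|-|\bigcup F_i|$ counts repetitions.

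Cut the walk into three arcs of $2r$ steps. Let $E_c$ count the repetitions when arc $c$ is left out. An element that lies in $y\ge2$ of the $F_i$ contributes $y-1$ to $E$, and at least $2y-3\ge y-1$ to $E_1+E_2+E_3$. Hence
$$2^E\le2^{E_1+E_2+E_3}\le\tfrac13\big(8^{E_1}+8^{E_2}+8^{E_3}\big).$$

In the weighted sum of $8^{E_c}$, sum first over the omitted arc. If that arc ends at $\alpha$, the mixing property bounds the result by $(1+\delta)\mu(\alpha)$. What is left is $1+\delta$ times an expectation over an open walk of $4r$ steps started from $\mu$. Given the past of that walk, each $Z_i$ is spread outside $Y(\gamma_{i-1})$. Apply (1) at each step, with $U$ the union of the earlier sets $F_{i'}$. This gives
$$\mathbf E\,\Theta_a\le(1+\delta)(1+7/\kappa)^{16r^2k}\le1+2\delta .$$
□

# APPENDIX 2

## Sampling and Learning in Almost Polynomial Time

**Proof of Theorem 1:** Condition on the unlabeled sample. It is independent of $f$, and so are all the pieces.

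A sample point with $m2^{-|Z|}>\ln(1/\epsilon)$ is negative with probability $(1-2^{-|Z|})^m\le\epsilon$. One with $m2^{-|Z|}<\epsilon$ is positive with probability at most $\epsilon$. Each remaining size is at most $\ell$, so the hypothesis accepts no negative sample point of that size. By Theorems 6 and 13, the positive points it misses form an expected fraction at most $2\epsilon$ of the points of that size. So the expected empirical error is at most $2\epsilon$.

Each piece yields at most $m2^{2H+1}$ terms. The hypothesis therefore has at most $m'=2^{O(\ell L^4)}$ terms, and this bound does not depend on the sample size. There are at most $2^{(n+1)m'}$ such hypotheses. By Hoeffding's inequality, $O(nm'/\epsilon^2)$ examples make the expected largest difference between their true and empirical errors at most $\epsilon$.

The expected error under $\mathcal D$ is thus at most $3\epsilon$, where the expectation is over the formula, the sample and the coins of the algorithm. Every step takes time polynomial in the sample size and in $2^{\ell L^4}$.

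Finally, run the algorithm with a sufficiently small constant multiple of $\epsilon^3$ in place of $\epsilon$. This changes $\ell$ and $L$ by constant factors, and makes the expected error at most $\epsilon^3$. By Markov's inequality, all but an $\epsilon$ fraction of the formulas have expected error at most $\epsilon^2$. For each of those, the error exceeds $\epsilon$ with probability at most $\epsilon$. □
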